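\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\var}{\mathit{var}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\size}{\mathit{size}}
\newcommand{\NC}{\mathit{NC}}
\newcommand{\eop}{\hfill$\Box$}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}
\newcommand{\pf}{\smallskip\noindent Proof: }

\begin{document}

\title{How Many New Constants Does a View Update Need?
A Dichotomy for Self-Join-Free Conjunctive Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines which self-join-free conjunctive views can always be
updated with the constants at hand and a single null value, and how many
constants must be invented for the others. The setting has no integrity
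constraints, rules contain no constants, and a request lists null-free view
facts to be made true or false. The answer depends on one rational number,
the \emph{width} $w$ of the view, which is computable in polynomial time. If
$w\leq 1$, every request that can be fulfilled at all has a \emph{relevant}
repair, one with no new constants, and the existence of such a repair is
decidable in polynomial time. If $w>1$, requests over $n$ constants need
$\Theta(n^w)$ new constants in the worst case, and the existence of a
relevant repair is NP-complete under randomized reductions. Both lower bounds
extend to all minimal conjunctive views of width above~$1$, including those
with self-joins.
\end{abstract}

\section{Introduction}

A view usually hides some columns of the stored relations. When a user asks
for facts to appear in the view, the system has to fill those columns with
values that the user did not supply. It can write a null, reuse a constant
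that it already has, or invent a new one. Which of these options work depends
on the view.

\begin{example}\label{ex:intro}
The following view says that a teacher meets a student in a room, and hides
the class that brings them together:
\[
Q_1:\quad v(x_1,x_2,x_3)\leftarrow
\mathit{teaches}(x_1,z),\ \mathit{attends}(x_2,z),\ \mathit{hosts}(x_3,z).
\]
For $i,j,k\in\{1,\ldots,n\}$, let us request that $v(i,j,k)$ be true if $n$
divides $i+j+k$, and false otherwise. Each class contributes a Cartesian
product to the view. A product with more than one triple contains two triples
that differ in exactly one place, and one of them is forbidden. Hence $n^2$
classes are needed, although the request mentions only $n$ constants. A null
cannot name a class, since two nulls need not stand for the same value.

The next view has the same head and a more tangled body:
\[
Q_2:\quad v(x_1,x_2,x_3)\leftarrow
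r_1(x_1,z_2,z_3),\ r_2(x_2,z_1,z_3),\ r_3(x_3,z_1,z_2).
\]
Yet no request against $Q_2$ needs a new constant. We let $r_2$ enforce
$z_3=x_2$, let $r_3$ enforce $z_2=x_3$, and store the desired triples in
$r_1$. \eop
\end{example}

Farr\'e, Teniente and Urp\'{\i} \cite{FTU} filled hidden columns with Skolem
constants. Caroprese, Trubitsyna, Truszczy\'nski and Zumpano \cite{CTTZ}
objected that SQL offers just one null, and developed a theory of view
updating over databases with a single null value. Their first criterion for
preferring one update to another is that it introduce fewer new constants, in
the sense of set inclusion. They call a repair \emph{relevant} if it
introduces none. They showed by an example that relevant repairs may fail to
exist, and proved that deciding their existence is $\Sigma_2^P$-complete for
acyclic Horn views with integrity constraints. The hardness proof uses one
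specially designed view and set of constraints.

A database designer, however, has a particular view in mind. Will one null and
the existing constants always suffice for \emph{that} view? If not, how many
constants may have to be invented? Can the system recognize the requests that
need none?

We answer these three questions for every self-join-free conjunctive view,
in the absence of integrity constraints and for requests made of null-free
view facts. The method used for $Q_2$ generalizes. We regard hidden variables
as channels, send the values of the head variables through them to one atom,
and store the requested facts there. The least possible load on the channels
is the \emph{width} $w$ of the view. It equals $2$ for $Q_1$ and $1$ for
$Q_2$. The method needs $O(n^w)$ values, and if $w\leq1$ the $n$ available
constants suffice.

Our main results say that this method cannot be improved in two respects.
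First, no other encoding has a smaller worst-case exponent, even if it spreads
the information over many relations and makes use of nulls. Second, for every
view for which the method does not avoid new constants, it is intractable to
decide whether they can be avoided. The difficulty in both statements is that
they concern bodies of arbitrary shape. We overcome it by turning the
obstructions to routing into a partition of the body into parts with small
interfaces. The partition bounds the number of extensions that the view can
have over a given domain. For hardness, we combine that bound with a
randomized reduction in which the number of bits needed to fulfill a request
is proportional to the size of a smallest hitting set.

The paper is organized as follows. We recall the framework and show that the
null value saves at most one constant (Section~\ref{sec:prelim}). We define
the width (Section~\ref{sec:width}). We prove that the worst-case number of
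new constants is $0$ or $\Theta(n^w)$, extend the lower bound to self-joins,
and show that this pattern fails for acyclic Horn views in general
(Section~\ref{sec:number}). We then prove the complexity dichotomy
(Section~\ref{sec:complexity}) and discuss earlier work
(Section~\ref{sec:discussion}). The appendix contains all proofs.

\section{Indefinite Databases and View Updating}\label{sec:prelim}

We use the framework of \cite{CTTZ}, with the definitions unfolded for the
case of no integrity constraints. There is an infinite set of constants and,
in addition, one null value $\bot$. A fact is \emph{definite} if $\bot$ does
not occur in it. We write $d\preceq f$ if the fact $f$ results from $d$ by
replacing zero or more occurrences of $\bot$ with constants. We write $[n]$
for $\{1,\ldots,n\}$.

\begin{definition}
A \emph{database} is a pair $\I=\langle D,E\rangle$ of finite sets of base
facts; the facts in $E$ are called exceptions. A definite fact $f$ is
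\emph{admissible} if $f\in D$, or if $d\preceq f$ holds for some $d\in D$ and
for no $d\in E$. A \emph{possible world} of $\I$ is a set $W$ of admissible
facts that contains, for every $d\in D$, a fact $f$ with $d\preceq f$. \eop
\end{definition}

A \emph{view} $P$ is a safe Horn program with no constants, no built-in
predicates and no base predicates in the heads of rules. The schema consists
of the predicates of $P$. For a set $W$ of definite base facts, $P(W)$ denotes
the set of derived facts in the least model of $P\cup W$. An \emph{update} $U$
is a finite contradiction-free set of insertions into, and deletions from, $D$
and $E$. Its result is denoted by $\I\circ U$.

\begin{definition}
A \emph{request} is a pair $\RS=(\RS_t,\RS_f)$ of disjoint finite sets of
definite derived facts. A set $W$ \emph{satisfies} $\RS$ if
$\RS_t\subseteq P(W)$ and $\RS_f\cap P(W)=\emptyset$. An update $U$ is a
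\emph{weak repair} for $(\I,\RS)$ if $\I\circ U$ has a possible world and all
its possible worlds satisfy $\RS$. \eop
\end{definition}

Requests in \cite{CTTZ} may also mention base facts and nulls. Ours, as the
definition says, do not.

\begin{definition}
A constant is \emph{relevant} if it occurs in $\I$ or in $\RS$. We write
$\NC(U)$ for the set of the other constants that occur in $U$, and
$\cost(\I,\RS)$ for the least value of $|\NC(U)|$ over all weak repairs $U$.
We define $\nu_P(n)$ as the largest cost of a pair $(\I,\RS)$ that has a weak
repair and at most $n$ relevant constants. \eop
\end{definition}

A weak repair $U$ is \emph{relevant} if $\NC(U)=\emptyset$. A
\emph{(relevant) repair} is a (relevant) weak repair that is minimal in a
preorder $\sqsubseteq$ defined in \cite{CTTZ}. We need only two of its
properties: $V\sqsubseteq U$ implies $\NC(V)\subseteq\NC(U)$, and below every
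weak repair there is a repair \cite[proof of Proposition~2]{CTTZ}. Thus the
cost is attained by a repair, and a relevant repair exists exactly when the
cost is $0$.

The first proposition lets us measure the cost on definite databases.

\begin{proposition}\label{prop:null}
Let $C$ be the set of constants relevant for $(\I,\RS)$.
(1) If a finite set of definite base facts satisfies $\RS$ and uses $j$
constants outside $C$, then $\cost(\I,\RS)\leq j$.
(2) If $\cost(\I,\RS)\leq j$, then $\RS$ is satisfied by a set of definite
base facts that uses at most $j+1$ constants outside $C$. \eop
\end{proposition}

\section{The Width of a Conjunctive View}\label{sec:width}

A \emph{conjunctive view} $Q$ is a single rule
$v(X)\leftarrow e_1,\ldots,e_m$, where $X$ is a nonempty list of distinct
variables and $e_1,\ldots,e_m$ are distinct base atoms. From now on, ``atom''
means one of the $e_i$. The variables in $X$ are \emph{head variables}. The
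others are \emph{hidden} and form the set $Z$.

The view is \emph{self-join-free} if no two atoms have the same predicate. It
is \emph{minimal} if every mapping of its variables to its variables that
fixes $X$ pointwise and sends atoms to atoms is a bijection. Self-join-free
views are minimal, and every conjunctive view is equivalent to a minimal one
\cite{CM}.

Two atoms are adjacent if they share a hidden variable. The connected
components of this graph are the \emph{components} of $Q$. The \emph{border}
of a component is the set of head variables occurring in it. A border is
\emph{maximal} if no border properly contains it. For a set $A$ of atoms,
$\var(A)$ is the set of its variables, and $\partial A$ is the set of hidden
variables that occur both in $A$ and in an atom outside $A$.

\begin{definition}
For $Y\subseteq X$ and an atom $e$, let
\[
\lambda(Y,e)=\max_{A\ni e}\ \frac{|Y\setminus\var(A)|}{|\partial A|},
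\]
where $A$ ranges over the sets of atoms containing $e$, $0/0=0$, and
$j/0=\infty$ for $j>0$. The \emph{width} of $Q$ is
\[
w(Q)=\max_{Y}\ \min_{e}\ \lambda(Y,e),
\]
where $Y$ ranges over the maximal borders and $e$ over the atoms. \eop
\end{definition}

The sets with $\partial A=\emptyset$ are the unions of components. Hence
$\lambda(Y,e)$ is finite exactly when $Y$ is contained in the border of the
component of $e$. In particular, the width is a nonnegative rational number.
Its meaning is explained by the following notion.

\begin{definition}
A \emph{route} from a head variable $y$ to an atom $e$ is a sequence
$y=u_0,u_1,\ldots,u_l$ of distinct variables, $l\geq0$, such that
$u_1,\ldots,u_l$ are hidden, any two consecutive variables occur in a common
atom, and $u_l$ occurs in $e$. \eop
\end{definition}

\begin{proposition}\label{prop:menger}
Let $Y\subseteq X$, let $e$ be an atom, and let $p\geq0$ and $q\geq1$ be
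integers. Consider multisets of routes from $Y$ to $e$ in which at most $q$
routes start at each variable and at most $p$ contain each hidden variable.
The largest of them has size
$\min_{A\ni e}\,(q\,|Y\cap\var(A)|+p\,|\partial A|)$. In particular, one with
exactly $q$ routes from each $y\in Y$ exists if and only if
$\lambda(Y,e)\leq p/q$. \eop
\end{proposition}

Thus, $w(Q)\leq1$ says that \emph{the variables of each maximal border can be
joined to one atom by pairwise disjoint routes}. A finite value of $\lambda$
is a fraction whose numerator and denominator are at most the number of
variables. Each such fraction can be tested by one maximum-flow computation,
so $w(Q)$ is computable in time polynomial in the size of $Q$.

\begin{example}
In Example~\ref{ex:intro}, each view has one component, and the maximum in the
definition of $\lambda$ is attained by $A=\{e\}$. We get $w(Q_1)=2/1$ and
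$w(Q_2)=2/2$. The view $v(X_1,X_2)\leftarrow r(X_1,Z),s(Z,X_2)$, where
$|X_1|=|X_2|=p$ and $|Z|=q$, has width $p/q$. So every positive rational number
is a width. Finally, $w(Q)=0$ if and only if every border is contained in an
atom. This is the \emph{head domination} property of Kimelfeld, Vondr\'ak and
Williams \cite{KVW}. \eop
\end{example}

\section{The Number of New Constants}\label{sec:number}

From here on the view is fixed, and constants in the asymptotic notation may
depend on it. A request is \emph{typed} if no constant occurs in it in two
different argument positions. Requests are typed whenever the columns of the
view have disjoint domains.

We begin with the upper bound. Condition $(*)$ below is what the standard
construction with fresh witnesses gives. The point of the proposition is the
number of witnesses.

\begin{proposition}\label{prop:upper}
Let $Q$ be a conjunctive view of width $w$, and let $(\I,\RS)$ have $n$
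relevant constants. Assume that $Q$ is self-join-free, or that $Q$ is minimal
and $\RS$ is typed. A weak repair exists if and only if
\begin{itemize}
\item[$(*)$] for every fact in $\RS_f$ there is a maximal border on which it
agrees with no fact in $\RS_t$.
\end{itemize}
In that case a weak repair with $O(n^w)$ new constants can be computed in
polynomial time. If $Q$ is self-join-free and $w\leq1$, it can be taken to be
relevant. \eop
\end{proposition}

Our first main result is that the exponent is optimal for every view of width
above~$1$.

\begin{theorem}\label{thm:number}
Let $Q$ be a self-join-free conjunctive view of width $w$. If $w\leq1$, then
$\nu_Q(n)=0$ for all $n$. If $w>1$, then $\nu_Q(n)=\Theta(n^w)$. \eop
\end{theorem}

There is no middle ground. A self-join-free view that needs a new constant for
even one request needs superlinearly many for others. For views with
self-joins the lower bound remains valid, and it is tight for typed requests.

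\begin{theorem}\label{thm:selfjoin}
Let $Q$ be a minimal conjunctive view of width $w>1$. Then
$\nu_Q(n)=\Omega(n^w)$. If the maximum defining $\nu_Q(n)$ is taken over typed
requests only, it is $\Theta(n^w)$. \eop
\end{theorem}

The restriction to typed requests cannot be dropped from the upper bound.

\begin{example}
The view $v(x,y)\leftarrow r(x,z),r(y,z)$ is minimal and has width $1$. Split
$n$ constants into two halves. Request $v(a,b)$ to be true if $a$ and $b$ lie
in different halves, and false if they are distinct and lie in the same half.
A value of $z$ can serve only one unordered pair from different halves, so
$n^2/4$ values are needed. This is the extremal example of Erd\H{o}s, Goodman
and P\'osa \cite{EGP} for covering a graph by cliques. \eop
\end{example}

Nor does Theorem~\ref{thm:number} extend to all acyclic Horn views, whatever
definition of width one might choose for them. The reason is that such views
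can express the Ruzsa--Szemer\'edi problem \cite{RSz}.

\begin{proposition}\label{prop:rs}
There is an acyclic Horn view $P$ with three rules such that
$\nu_P(n)/n\to\infty$ and $\nu_P(n)=n^{1+o(1)}$. \eop
\end{proposition}

\section{Complexity}\label{sec:complexity}

We now ask whether a given request has a relevant repair. We study data
complexity, so the input is the pair $(\I,\RS)$. Without integrity constraints
the problem lies one level below the $\Sigma_2^P$ bound of \cite{CTTZ}.

\begin{proposition}\label{prop:np}
For every view, the problem of deciding whether $(\I,\RS)$ has a relevant
repair is in NP. \eop
\end{proposition}

For every minimal conjunctive view of width above $1$, the problem is hard. It
remains hard if the only alternative to a relevant repair is to multiply the
number of constants by an arbitrarily large factor.

\begin{theorem}\label{thm:gap}
Let $Q$ be a minimal conjunctive view with $w(Q)>1$, and let $c$ be a positive
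integer. For every language in NP there is a randomized polynomial-time
algorithm that maps each word to a pair $(\I,\RS)$ having a weak repair, so
that:
\begin{enumerate}
\item if the word is in the language, then $\cost(\I,\RS)=0$;
\item otherwise, with probability at least $1/2$, $\cost(\I,\RS)>cn$, where
$n$ is the number of relevant constants. \eop
\end{enumerate}
\end{theorem}

Our second main result follows. Its dividing line is the same as in
Theorem~\ref{thm:number}.

\begin{theorem}\label{thm:dichotomy}
Let $Q$ be a self-join-free conjunctive view. The problem of deciding whether
$(\I,\RS)$ has a relevant repair is in P if $w(Q)\leq1$. If $w(Q)>1$, it is
NP-complete under randomized reductions, and so it is not in BPP unless
$\mathrm{NP}=\mathrm{RP}$. \eop
\end{theorem}

\section{Discussion and conclusion}\label{sec:discussion}

We classified self-join-free conjunctive views, without integrity constraints,
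by their need for new constants. The views of width at most $1$ are exactly
those for which insisting on relevant repairs never rules out a request that
could otherwise be fulfilled. Unless $\mathrm{NP}=\mathrm{RP}$, they are also
exactly those for which the existence of a relevant repair is tractable. For
the remaining views, the width is the exponent of the number of constants
needed.

The closest earlier work is that of Caroprese et al.\ \cite{CTTZ}, to whom the
framework and the notion of relevance are due. The weak repairs that we
construct may rewrite the base relations, and they reuse constants as codes.
The order $\sqsubseteq$ permits this, as it ranks new constants ahead of all
other change. We do not claim that these repairs are \emph{constrained} in the
stricter sense studied in \cite{CTTZ,CTTZ14}. Constrained repairs are relevant,
however, so none exists for the requests of positive cost that our lower
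bounds provide.

Other classifications of view-update problems count tuples. Buneman, Khanna
and Tan \cite{BKT} studied the propagation of deletions, for which Kimelfeld et
al.\ \cite{KVW} identified head domination as the tractability criterion. Hu
and Sintos \cite{HS} and Esmailpour et al.\ \cite{EGHS} studied smallest
databases that produce a given query result, and Comer and Tannen \cite{CT}
studied smallest repairs for a missing answer. Abiteboul and Duschka \cite{AD}
considered whether given view extensions arise from any database. Benedikt et
al.\ \cite{BBCPV} gave conditions under which the active domain suffices for a
related inference problem. To our knowledge, the number of constants that a
given view requires has not been determined before.

A self-join-free rule is also a Boolean tensor network, and the number of
values of its hidden variables is an analogue of the network ranks of Ye and
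Lim \cite{YL}. For $v(x,y)\leftarrow r(x,z),s(z,y)$ it is the Boolean rank of a
matrix, which is NP-hard to compute \cite{Orlin}. That hardness does not
affect relevant repairs, because the rank never exceeds $n$. Carrying an index
along a path is a familiar operation on tensor networks; see, for instance,
\cite{CFSSM,CMS}. The usual lower bounds there come from the rank across one
cut. They do not suffice for our purpose, as for $Q_1$ they give the exponent
$1$.

Three ingredients of the lower bounds have precedents. The uncrossing step in
Lemma~\ref{lem:count} is the one used by Svitkina and Tardos \cite{ST} for
multiway cuts. The idea of measuring the size of a cover by the description
length of independent random tables comes from hardness proofs for circuit
minimization by Ilango, Loff and Oliveira \cite{ILO} and by Hirahara
\cite{Hirahara}. The case of Lemma~\ref{lem:agree} that we apply is a weak form
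of the intersection theorem for sequences \cite{AK,FT}.

Several questions remain open. Our reduction is randomized, and we do not know
a deterministic one that works for all views of width above $1$. It also leaves
some view facts unspecified, so it does not settle the complexity for requests
that prescribe the entire view. Finally, it would be valuable to extend the
classification to key constraints, to requests that mention nulls or base
facts, and to untyped requests against views with self-joins.

\newpage
\section*{Appendix}

\restate{Proposition~\ref{prop:null}}{Let $C$ be the set of constants relevant
for $(\I,\RS)$. (1) If a finite set of definite base facts satisfies $\RS$ and
uses $j$ constants outside $C$, then $\cost(\I,\RS)\leq j$. (2) If
$\cost(\I,\RS)\leq j$, then $\RS$ is satisfied by a set of definite base facts
that uses at most $j+1$ constants outside $C$.}

\pf (1) Let $W$ be such a set. There is an update that turns $\I$ into
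$\langle W,\emptyset\rangle$ and mentions only facts of $\I$ and $W$. The only
possible world of the result is $W$.

(2) Let $U$ be a weak repair with $|\NC(U)|\leq j$, let
$\I\circ U=\langle D,E\rangle$, and let $C'=C\cup\NC(U)$. Fix a constant
$\star\notin C'$. For a definite fact $f$, let $f^\star$ result from replacing
every constant outside $C'$ with $\star$. All constants of $D\cup E$ lie in
$C'$. Hence $f\in D$ if and only if $f^\star\in D$, and for $d\in D\cup E$ we
have $d\preceq f$ if and only if $d\preceq f^\star$. It follows that if $W$ is
a possible world of $\I\circ U$, then so is $W^\star=\{f^\star\mid f\in W\}$.
Thus $W^\star$ satisfies $\RS$. \eop

\restate{Proposition~\ref{prop:menger}}{The largest multiset of routes from
$Y$ to $e$, with at most $q$ routes starting at each variable and at most $p$
containing each hidden variable, has size
$\min_{A\ni e}\,(q\,|Y\cap\var(A)|+p\,|\partial A|)$. One with exactly $q$
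routes from each $y\in Y$ exists if and only if $\lambda(Y,e)\leq p/q$.}

\pf Let $e\in A$, and consider a route to $e$ that starts outside $\var(A)$.
Its first variable in $\var(A)$ is hidden. That variable shares an atom with
its predecessor, and this atom is not in $A$. So the route meets $\partial A$.
This proves that the size is at most the minimum.

Routes from $Y$ to $e$ are the paths from $Y$ to the variables of $e$ in the
following directed graph. Its vertices are $Y\cup Z$, and it has an arc from
$u$ to $z$ if $z\neq u$ is hidden and shares an atom with $u$. By Menger's
theorem with vertex capacities, there are $Y_0\subseteq Y$ and
$Z_0\subseteq Z$ such that $Y_0\cup Z_0$ meets every route and the largest
multiset has size $q|Y_0|+p|Z_0|$. Let $A$ consist of the atoms reachable from
$e$ by steps between atoms that share a hidden variable outside $Z_0$. Then
$\partial A\subseteq Z_0$. Every $y\in Y\cap\var(A)$ has a route to $e$
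avoiding $Z_0$, so $Y\cap\var(A)\subseteq Y_0$. This proves equality.

Finally, the minimum is at least $q|Y|$ if and only if
$q\,|Y\setminus\var(A)|\leq p\,|\partial A|$ for all $A\ni e$. \eop

\paragraph{Upper bounds.}
A \emph{table system} for $Q$ consists of a finite nonempty set $\Delta_u$ of
constants for every variable $u$ and, for every atom $e$, a table $\rho_e$. The
table is a set of assignments that give each variable $u$ of $e$ a value in
$\Delta_u$. The \emph{output} of the system is the set of tuples
$t\in\prod_{x\in X}\Delta_x$ that extend to an assignment whose restriction to
each atom $e$ lies in $\rho_e$. The \emph{facts} of the system are the facts
$\alpha(e)$, where $e$ is an atom and $\alpha\in\rho_e$. The elements of
$\Delta_z$, for a hidden variable $z$, can be renamed without changing the
output.

\begin{lemma}\label{lem:transfer}
Let $W$ be the set of facts of a table system. Assume that $Q$ is
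self-join-free, or that $Q$ is minimal and the sets $\Delta_u$ are pairwise
disjoint. Then a tuple $t\in\prod_{x\in X}\Delta_x$ is in the output if and
only if $v(t)\in Q(W)$.
\end{lemma}

\pf The ``only if'' part is immediate. Conversely, let $h$ extend $t$ and map
every atom into $W$. If $Q$ is self-join-free, the fact $h(e)$ can only come
from $\rho_e$, and we are done.

In the other case, let $\tau$ send each element of $\Delta_u$ to $u$. Then
$\tau$ sends each fact $\alpha(e)$, where $\alpha\in\rho_e$, to $e$. The
mapping $\sigma=\tau\circ h$ fixes $X$ and sends atoms to atoms, so it is a
bijection. It therefore permutes the atoms, and so does its inverse. Hence
$h'=h\circ\sigma^{-1}$ extends $t$ and maps every atom into $W$, and
$\tau\circ h'$ is the identity. For an atom $e$ we have $h'(e)=\alpha(e')$ for
some atom $e'$ and some $\alpha\in\rho_{e'}$. Applying $\tau$ gives $e=e'$. So
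the restriction of $h'$ to $e$ lies in $\rho_e$. \eop

\begin{lemma}\label{lem:route}
Let $e$ be an atom of a component $K$ with border $Y$, and let sets
$\Delta_y$, $y\in Y$, be given. For $i\in[s]$, let $\pi_i$ be a route from
$y_i\in Y$ to $e$, and let $f_i$ map $\Delta_{y_i}$ to a finite set $M_i$ of
messages. Let $G\subseteq\prod_i M_i$. For each hidden variable $z$ of $K$,
let $\Delta_z=\prod_{i:\,z\in\pi_i}M_i$. There are tables for the atoms of $K$
such that $t\in\prod_{y\in Y}\Delta_y$ extends to an assignment allowed by all
of them if and only if $(f_i(t(y_i)))_{i\in[s]}\in G$.
\end{lemma}

\pf Under an assignment $\alpha$, let the \emph{$i$th message at} a variable
$u$ of $\pi_i$ be $f_i(\alpha(u))$ if $u=y_i$, and the entry of $\alpha(u)$
indexed by $i$ otherwise. The table of each atom of $K$ requires, for every
$i$, that all variables of $\pi_i$ occurring in that atom have the same $i$th
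message. The table of $e$ also requires that the messages at the last variables
of $\pi_1,\ldots,\pi_s$ form a tuple in $G$.

Consecutive variables of a route to $e$ share an atom of $K$. So the first
requirements hold exactly when, for each $i$, the $i$th message equals
$f_i(t(y_i))$ along all of $\pi_i$. Exactly one extension of $t$ has this
property. It meets the last requirement if and only if
$(f_i(t(y_i)))_i\in G$. \eop

\medskip
We say that a component is \emph{left free} if its hidden variables get
one-element sets and its tables allow all assignments. Such a component does
not restrict the output.

\restate{Proposition~\ref{prop:upper}}{Assume that $Q$ is self-join-free, or
that $Q$ is minimal and $\RS$ is typed. A weak repair exists if and only if
$(*)$ holds. In that case one with $O(n^w)$ new constants can be computed in
polynomial time. If $Q$ is self-join-free and $w\leq1$, it can be taken to be
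relevant.}

\pf Suppose that $v(t)\in\RS_f$ violates $(*)$, and that
$\RS_t\subseteq Q(W)$. For each component $K$, some fact of $\RS_t$ agrees with
$v(t)$ on the border of $K$. Hence $t$ extends to an assignment mapping $K$
into $W$. Different components share no hidden variables, so these assignments
combine and give $v(t)\in Q(W)$. Thus no weak repair exists.

Now assume $(*)$. If $\RS_t=\emptyset$, the empty set of facts satisfies $\RS$.
Otherwise, let $C$ be the set of relevant constants. In the self-join-free case
put $\Delta_x=C$ for $x\in X$. In the other case let $\Delta_x$ be the set of
constants that occur in $\RS$ in the position of $x$. Choose integers
$p\geq0$ and $q\geq1$ with $w\leq p/q$. Encode each element of $C$ by $q$
digits in base $b=\lceil n^{1/q}\rceil$.

For each maximal border $Y$, choose an atom $e$ with $\lambda(Y,e)\leq p/q$.
The border of its component contains $Y$, and so equals $Y$. Thus different
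maximal borders receive different components. By
Proposition~\ref{prop:menger}, there are $q$ routes from each $y\in Y$ to $e$,
with each hidden variable on at most $p$ routes in total. Let the routes from
$y$ carry the $q$ digits of the value of $y$. Apply Lemma~\ref{lem:route},
taking for $G$ the encodings of the restrictions to $Y$ of the tuples in
$\RS_t$. Leave all the remaining components free.

The output consists of the tuples that agree, on each maximal border, with some
tuple of $\RS_t$. It contains every tuple of $\RS_t$ and, by $(*)$, none of
$\RS_f$. Moreover, $|\Delta_z|\leq b^p$ for all $z\in Z$.

If $Q$ is self-join-free and $w\leq1$, take $p=q=1$. Then $b^p=n$, and each
$\Delta_z$ can be renamed into $C$. Otherwise take $p/q=w$, and rename the sets
$\Delta_z$ into pairwise disjoint sets of new constants. This uses at most
$|Z|\,b^p\leq|Z|\,2^p n^w$ constants. In both cases
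Lemma~\ref{lem:transfer} shows that the facts of the system satisfy $\RS$, and
the proof of Proposition~\ref{prop:null}(1) gives the weak repair. As $Q$ is
fixed, the construction takes polynomial time. \eop

\paragraph{Lower bounds.}
Both lower bounds use the following notation. Let $Q$ be minimal, let $Y$ be a
maximal border, and let $\K$ be the union of all components with border $Y$.
Fix pairwise disjoint finite nonempty sets $C_y$ of constants, $y\in Y$, and
put $C_Y=\prod_{y\in Y}C_y$. For a set $W$ of definite base facts, let $\K(W)$
be the set of tuples in $C_Y$ that extend to an assignment mapping all atoms of
$\K$ into $W$.

\begin{lemma}\label{lem:count}
Let $\Gamma$ be a set of $N\geq1$ constants. For a set $A$ of atoms, let
\[
\size(A)=N^{|\partial A|}\prod_{y\in Y\cap\var(A)}|C_y|.
\]
Suppose that every atom of $\K$ belongs to a set $A$ with $\size(A)\leq b$.
Then $\K(W)$ takes at most $2^{mb}$ values as $W$ ranges over the sets of
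definite base facts with constants in $\Gamma$.
\end{lemma}

\pf We first show that for all sets $A$ and $B$ of atoms,
\begin{equation}\label{eq:posi}
\size(A\setminus B)\cdot\size(B\setminus A)\leq\size(A)\cdot\size(B).
\end{equation}
It suffices to check that each variable contributes at least as many factors on
the right as on the left. This is clear for head variables. Let $z$ be hidden.
If $z$ lies in both $\partial(A\setminus B)$ and $\partial(B\setminus A)$, then
it occurs in $A\setminus B$ and in $B\setminus A$. So it lies in both
$\partial A$ and $\partial B$. Suppose that $z$ lies in just one of them, say
in $\partial(A\setminus B)$. Then $z$ occurs in $A\setminus B$, and also either
outside $A$ or in $A\cap B$. Accordingly, $z\in\partial A$ or
$z\in\partial B$. This proves (\ref{eq:posi}).

Since $\K$ is a union of components, $\partial(A\cap\K)\subseteq\partial A$,
and so $\size(A\cap\K)\leq\size(A)$. Hence $\K$ is covered by subsets $A$ of
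$\K$ with $\size(A)\leq b$. Take such a cover by nonempty sets in which the sum
of the cardinalities is least. If two of its sets $A$ and $B$ intersect, then
by (\ref{eq:posi}) we may assume that $\size(A\setminus B)\leq b$. Replacing
$A$ with $A\setminus B$, or discarding $A$ if that difference is empty, gives a
smaller cover. So the cover is a partition of $\K$, and it has at most $m$
parts.

For a part $A$, consider the assignments that give each $y\in Y\cap\var(A)$ a
value in $C_y$ and each $z\in\partial A$ a value in $\Gamma$. There are
$\size(A)\leq b$ of them. Let $R_A$ be the set of those that extend to an
assignment mapping $A$ into $W$. All head variables of $\K$ belong to $Y$, and
a hidden variable of $A$ outside $\partial A$ occurs in no other part. So
$\K(W)$ is the projection onto $Y$ of the join of the relations $R_A$. There
are at most $2^b$ possibilities for each $R_A$. \eop

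\medskip
The next construction prevents the components outside $\K$ from helping to
exclude tuples. Take distinct constants $o_x$, $x\in X$, outside the sets
$C_y$. Let $O$ be the set of tuples in $\prod_{y\in Y}(C_y\cup\{o_y\})$ that
have at least one entry $o_y$. For a tuple $t$ on $Y$, let $\hat t$ be its
extension to $X$ by the entries $o_x$, $x\notin Y$. For disjoint sets
$T,F\subseteq C_Y$, define the typed request
\[
\RS(T,F)=\bigl(\{v(\hat t)\mid t\in T\cup O\},\ \{v(\hat t)\mid t\in F\}\bigr).
\]

\begin{lemma}\label{lem:isolate}
For every database $\I$, the pair $(\I,\RS(T,F))$ has a weak repair. If $W$
satisfies $\RS(T,F)$, then $T\subseteq\K(W)$ and $F\cap\K(W)=\emptyset$.
\end{lemma}

\pf Condition $(*)$ holds with the border $Y$, so a weak repair exists by
Proposition~\ref{prop:upper}. Let $W$ satisfy the request. Clearly,
$T\subseteq\K(W)$. Suppose that $t\in F\cap\K(W)$, and let $K$ be a component
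outside $\K$. As $Y$ is maximal, some $y\in Y$ is missing from the border of
$K$. Replacing the $y$-entry of $t$ with $o_y$ gives a tuple $s\in O$, and so
$v(\hat s)\in Q(W)$. The tuples $\hat s$ and $\hat t$ agree on the border of
$K$. Hence $\hat t$ extends to an assignment mapping $K$ into $W$. The same
holds for $\K$, because $t\in\K(W)$. Combining these assignments gives
$v(\hat t)\in Q(W)$, a contradiction. \eop

\restate{Theorem~\ref{thm:number}}{Let $Q$ be a self-join-free conjunctive
view of width $w$. If $w\leq1$, then $\nu_Q(n)=0$ for all $n$. If $w>1$, then
$\nu_Q(n)=\Theta(n^w)$.}

\restate{Theorem~\ref{thm:selfjoin}}{Let $Q$ be a minimal conjunctive view of
width $w>1$. Then $\nu_Q(n)=\Omega(n^w)$. If the maximum defining $\nu_Q(n)$ is
taken over typed requests only, it is $\Theta(n^w)$.}

\pf The upper bounds in both theorems follow from
Proposition~\ref{prop:upper}. It remains to prove the lower bound for a minimal
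view of width $w>1$, using typed requests.

Choose a maximal border $Y$ with $\min_e\lambda(Y,e)=w$. For large $n$, let
each $C_y$ have $s=\lfloor(n-|X|)/|Y|\rfloor$ elements. Consider the empty
database and the requests $\RS(T,C_Y\setminus T)$, for all $T\subseteq C_Y$.
They have the same relevant constants, at most $n$ in number, and they all have
weak repairs. Let $j$ be the largest of their costs. Fix a set $\Gamma$ of
$N=n+j+1$ constants that includes the relevant ones. By
Proposition~\ref{prop:null}(2), after renaming, each request is satisfied by
some $W$ with constants in $\Gamma$. By Lemma~\ref{lem:isolate}, that $W$ has
$\K(W)=T$. Thus $\K(W)$ takes $2^{s^{|Y|}}$ values.

Suppose that $N\leq s^w/(2m)$. For each $e\in\K$ we have
$w\leq\lambda(Y,e)<\infty$. So there is a set $A\ni e$ with
$|\partial A|\geq1$ and $|Y\setminus\var(A)|\geq w\,|\partial A|$. For this
set,
\[
\size(A)\leq(2m)^{-|\partial A|}\,s^{\,w|\partial A|+|Y\cap\var(A)|}
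\leq s^{|Y|}/(2m).
\]
By Lemma~\ref{lem:count}, $\K(W)$ takes at most $2^{s^{|Y|}/2}$ values, a
contradiction. Hence $j>s^w/(2m)-n-1$, which is $\Omega(n^w)$ because $w>1$.
\eop

\restate{Proposition~\ref{prop:rs}}{There is an acyclic Horn view $P$ with
three rules such that $\nu_P(n)/n\to\infty$ and $\nu_P(n)=n^{1+o(1)}$.}

\pf Let each of $X$, $X'$ and $X''$ be a pair of variables, and let $P$ be
\[
\begin{array}{rcl}
v(X)&\leftarrow&r_1(X,z_1,z_2),\ r_2(X,z_2,z_3),\ r_3(X,z_1,z_3)\\
u(X,X',X'')&\leftarrow&r_1(X,z_1,z_2),\ r_2(X',z_2,z_3),\ r_3(X'',z_1,z_3)\\
u(X,X',X'')&\leftarrow&r_4(X,X',X'').
\end{array}
\]
Let $g(N)$ be the largest number of triangles in a tripartite graph with parts
of size $N$ in which every edge lies in exactly one triangle. Ruzsa and
Szemer\'edi \cite{RSz} proved that $g(N)=o(N^2)$ and $g(N)\geq N^{2-o(1)}$.

For the upper bound, consider a request over at most $n$ constants. If it has a
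weak repair, then $u(a,a,a)\notin\RS_f$ whenever $v(a)\in\RS_t$. Assume only
this last condition. Choose $N=n^{1+o(1)}$ with $g(N)\geq n^2$, and give every
$v(a)\in\RS_t$ its own triangle $(b_1,b_2,b_3)$ in the corresponding graph. Let
$W$ consist of the facts $r_1(a,b_1,b_2)$, $r_2(a,b_2,b_3)$ and
$r_3(a,b_1,b_3)$, together with $r_4(a,a',a'')$ for each
$u(a,a',a'')\in\RS_t$. Every edge determines its triangle. Hence $P(W)$
consists of $\RS_t$ and the facts $u(a,a,a)$ with $v(a)\in\RS_t$. So $W$
satisfies the request, and $\nu_P(n)\leq3N$.

For the lower bound, take the empty database. Request $v(a)$ to be true for all
$a\in[n]^2$, and $u(a,a',a'')$ to be false for all $a,a',a''\in[n]^2$ that are
not all equal. By the previous paragraph, a weak repair exists. So some $W$
with at most $N=n+\nu_P(n)+1$ constants satisfies the request. For each $a$,
choose values of $(z_1,z_2,z_3)$ that derive $v(a)$, and regard them as a
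triangle on three copies of the set of constants. Consider any triangle in the
union of these $n^2$ triangles. If its edges belong to the triangles chosen for
$a$, $a'$ and $a''$, respectively, then $u(a,a',a'')$ is derived, and so
$a=a'=a''$. Thus the chosen triangles are edge-disjoint and there are no
others. It follows that $n^2\leq g(N)=o(N^2)$, and so $N/n\to\infty$. \eop

\paragraph{Complexity results.}
We prove membership in NP first, and then turn to the reduction.

\restate{Proposition~\ref{prop:np}}{For every view, the problem of deciding
whether $(\I,\RS)$ has a relevant repair is in NP.}

\pf Let $C$ be the set of relevant constants. We guess the updated database
$\J=\langle D,E\rangle$ over $C\cup\{\bot\}$, which has polynomial size. We
must check that $\J$ has a possible world and that all its possible worlds
satisfy $\RS$. We use the fact that a homomorphism fixing $C$ preserves the
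derived facts over $C$.

Let $\star\notin C$, and let $W_{\max}$ be the set of all admissible facts over
$C\cup\{\star\}$. By the proof of Proposition~\ref{prop:null}(2), every
possible world maps homomorphically onto a possible world contained in
$W_{\max}$. So $\J$ has a possible world if and only if $W_{\max}$ is one.
Assume that it is. Then $\RS_f$ is avoided in all possible worlds if and only
if $\RS_f\cap P(W_{\max})=\emptyset$.

For $d\in D$, let $d'$ result from replacing the nulls of $d$ with constants
outside $C$, a different constant for each occurrence of $\bot$ in $D$. Let
$W_{\min}$ be the set of those facts $d'$ that are admissible. If $d'$ is not
admissible, then $x\preceq d'$ for some $x\in E$, and hence $x\preceq d$. The
only admissible instances of $d$ are then definite facts of $D$. At least one
exists, because $\J$ has a possible world, and it belongs to $W_{\min}$. So
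$W_{\min}$ is a possible world. It maps homomorphically into any possible world
$W$, by sending each $d'$ to an instance of $d$ in $W$. Hence $\RS_t$ is
derived in all possible worlds if and only if $\RS_t\subseteq P(W_{\min})$. All
these checks take polynomial time. \eop

\medskip
The reduction relies on two published results and one lemma.

\begin{itemize}
\item[(F1)] In a directed graph with a fixed set of target vertices, call a set
of vertices \emph{linked} if there are pairwise vertex-disjoint paths, one from
each of its elements, to the targets. The linked sets are the independent sets
of a matroid \cite{Perfect}.
\item[(F2)] For every constant $\gamma$ there is $d$ for which the following
gap problem is NP-hard \cite{DGKR}. The input is a nonempty family $\HH$ of
$d$-element subsets of a set $V$ and an integer $\theta$ with
$1\leq\theta\leq|V|$. In a yes-instance, $\HH$ has a hitting set of size at
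most $\theta$. In a no-instance, every hitting set has size at least
$\gamma\theta$.
\end{itemize}

\begin{lemma}\label{lem:agree}
Let $A,B\subseteq\{0,1,2\}^V$ and let $k$ be an integer. If every element of
$A$ agrees with every element of $B$ in at least $k$ places, then
$\Pr(A)\Pr(B)\leq4^{-k}$ under the uniform distribution.
\end{lemma}

\pf We use induction on $|V|$. The claim is trivial for $k\leq0$. If $k\geq1$
and $V=\emptyset$, then $A$ or $B$ is empty. Otherwise fix one place. Let $a_i$
and $b_i$ be the probabilities of $A$ and $B$ given that this place has the
value $i$, and put $c_{ij}=4^k a_ib_j$. By the induction hypothesis,
$c_{ij}\leq1$ for $i\neq j$, and $c_{ii}\leq4$. We have to show that
$\sum_{i,j}c_{ij}\leq9$. This is clear if $c_{ii}\leq1$ for all $i$. So assume
that, say, $c_{00}=\delta$ with $1<\delta\leq4$. For $i,j\in\{1,2\}$ we have
$c_{ij}=c_{i0}c_{0j}/\delta\leq1/\delta$. The sum is therefore at most
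$\delta+4+4/\delta$. This is at most $9$, because $(\delta-1)(\delta-4)\leq0$.
\eop

\restate{Theorem~\ref{thm:gap}}{Let $Q$ be a minimal conjunctive view with
$w(Q)>1$, and let $c$ be a positive integer. For every language in NP there is
a randomized polynomial-time algorithm that maps each word to a pair
$(\I,\RS)$ having a weak repair. The cost is $0$ if the word is in the
language. Otherwise, with probability at least $1/2$, it exceeds $cn$, where
$n$ is the number of relevant constants.}

\pf (Choice of routes) Let $Y$ be a maximal border with $\lambda(Y,e)>1$ for
all atoms $e$, and let $\K$ be as above. Call a subset of $Y$ \emph{linked to}
$e$ if there are pairwise disjoint routes to $e$, one from each of its
elements. Every one-element subset of $Y$ is linked to every atom of $\K$. Let
$a\geq1$ be the largest size of a set linked to an atom of $\K$.
Proposition~\ref{prop:menger} with $p=q=1$ shows that $a<|Y|$, and that
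\begin{equation}\label{eq:cut}
\text{every atom of $\K$ lies in a set $A$ with }
|Y\cap\var(A)|+|\partial A|\leq a.
\end{equation}
Fix an atom $r\in\K$, a set $\{x_1,\ldots,x_a\}$ linked to $r$, and one more
variable $y\in Y$. Apply (F1) to the graph from the proof of
Proposition~\ref{prop:menger}. It shows that $\{y\}$ can be augmented by
elements of $\{x_1,\ldots,x_a\}$ to a linked set of size $a$. After
renumbering, $\{y,x_2,\ldots,x_a\}$ is linked to $r$.

\smallskip\noindent
(The reduction) Define
\[
\mu=(c+2)(|X|+|Z|)\,2^{|Y|},\qquad \gamma=3m\mu^a+1.
\]
These numbers depend only on $Q$ and $c$. Let $d$ be given by (F2) for this
$\gamma$. It suffices to reduce from the gap problem in (F2). Given an instance
$(V,\HH,\theta)$, put $L=3^d|\HH|$ and $M=3\theta$. We take pairwise disjoint
sets of constants, identified with the following sets:
\[
\begin{array}{l}
C_{x_1}=[L],\qquad C_{x_i}=[L]\times[M]\quad(2\leq i\leq a),\\[2pt]
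C_y=\{(h,\alpha)\mid h\in\HH,\ \alpha\in\{0,1,2\}^h\}.
\end{array}
\]
For every other $x\in Y$, the set $C_x$ has one element. We have $|C_y|=L$.
Writing $\Omega=\prod_{i=1}^aC_{x_i}$, we identify $C_Y$ with
$\Omega\times C_y$, and we note that
\begin{equation}\label{eq:omega}
(LM)^a=3\theta\,|\Omega|.
\end{equation}
For each $\omega\in\Omega$, choose $\kappa_\omega\in\{0,1,2\}^V$ uniformly and
independently. Define the disjoint sets
\[
\begin{array}{rcl}
T&=&\{(\omega,(h,\alpha))\mid \alpha(i)=\kappa_\omega(i)
\text{ for all }i\in h\},\\[2pt]
F&=&\{(\omega,(h,\alpha))\mid \alpha(i)\neq\kappa_\omega(i)
\text{ for all }i\in h\},
\end{array}
\]
and let $\RS=\RS(T,F)$.

Finally, take a set $C$ of $n=(|X|+|Z|)\,2^{|Y|}LM$ constants, divided into
blocks of size $2^{|Y|}LM$, one for each variable. We arrange that the block of
$x\in X$ contains $o_x$ and, if $x\in Y$, the set $C_x$. Let $p$ be a base
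predicate of positive arity, and let
$\I=\langle\{p(b,\ldots,b)\mid b\in C\},\emptyset\rangle$. The relevant
constants are exactly the elements of $C$. The construction takes polynomial
time, and $(\I,\RS)$ has a weak repair by Lemma~\ref{lem:isolate}.

\smallskip\noindent
(Yes-instances) Let $V_0$ be a hitting set of size at most $\theta$, and choose
$i_h\in h\cap V_0$ for every $h\in\HH$. Put $\Delta_x=C_x\cup\{o_x\}$ for
$x\in Y$, and $\Delta_x=\{o_x\}$ for $x\in X\setminus Y$. We apply
Lemma~\ref{lem:route} to the atom $r$, with three groups of routes.
\begin{enumerate}
\item Disjoint routes from $x_1,\ldots,x_a$ carry the $[L]$-entries of the
values of these variables.
\item Disjoint routes from $y,x_2,\ldots,x_a$ carry messages from sets of size
at most $M$. The route from $x_i$ carries the $[M]$-entry. If $y$ has the value
$(h,\alpha)$, its route carries $(i_h,\alpha(i_h))\in V_0\times\{0,1,2\}$.
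\item For each $x\in Y$, one route from $x$ carries a bit that says whether the
value of $x$ is $o_x$.
\end{enumerate}
In the first two groups, the message for the value $o_x$ is arbitrary. The
messages from $x_1,\ldots,x_a$ in these groups spell out an element
$\omega\in\Omega$, and the message from $y$ is a pair $(i,\beta)$. Let $G$
accept if one of the bits is set, or if $\kappa_\omega(i)=\beta$. Leave the
other components free.

The output contains $\hat t$ for all $t\in T\cup O$ and for no $t\in F$. A
hidden variable lies on at most one route of the first group, at most one of
the second, and at most $|Y|$ of the third. So $|\Delta_z|\leq2^{|Y|}LM$, and we
can rename $\Delta_z$ into the block of $z$. The sets $\Delta_u$ are now
pairwise disjoint subsets of $C$. By Lemma~\ref{lem:transfer} and
Proposition~\ref{prop:null}(1), $\cost(\I,\RS)=0$, whatever the random choices
were.

\smallskip\noindent
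(No-instances) Fix a set $\Gamma\supseteq C$ of $N=(c+2)n=\mu LM$ constants.
Let $\mathcal R$ be the family of all sets $\K(W)$, where $W$ has its constants
in $\Gamma$. This family does not depend on the random choices. Each set $C_x$
has at most $N$ elements, so by (\ref{eq:cut}), Lemma~\ref{lem:count} applies
with $b=N^a$. Together with (\ref{eq:omega}), it gives
\[
|\mathcal R|\leq2^{mN^a}=2^{3m\mu^a\theta|\Omega|}
=2^{(\gamma-1)\theta|\Omega|}.
\]
Say that a set $R\subseteq C_Y$ \emph{separates} if $T\subseteq R$ and
$F\cap R=\emptyset$. If $\cost(\I,\RS)\leq cn$, then some $R\in\mathcal R$
separates, by Proposition~\ref{prop:null}(2) and Lemma~\ref{lem:isolate}.

Fix $R$ and $\omega$. Let $A_\omega$ be the set of values of $\kappa_\omega$
for which the two conditions on $R$ hold for the tuples with first entry
$\omega$. Let $\kappa,\kappa'\in A_\omega$ and $h\in\HH$. Since
$\kappa\in A_\omega$, the tuple $(\omega,(h,\kappa|_h))$ belongs to $R$. Since
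$\kappa'\in A_\omega$, it follows that $\kappa$ and $\kappa'$ cannot differ
everywhere on $h$. Thus the places where $\kappa$ and $\kappa'$ agree form a
hitting set, and there are at least $\gamma\theta$ of them.
Lemma~\ref{lem:agree}, with $A=B=A_\omega$, gives
$\Pr(A_\omega)\leq2^{-\gamma\theta}$. The choices for different $\omega$ are
independent, so $R$ separates with probability at most
$2^{-\gamma\theta|\Omega|}$. Summing over $R\in\mathcal R$, we obtain
\[
\Pr\bigl(\cost(\I,\RS)\leq cn\bigr)\leq2^{-\theta|\Omega|}\leq1/8,
\]
since $|\Omega|\geq L\geq3$. The uniform ternary choices can be simulated with
polynomially many fair coins up to a total error of $1/4$. So the cost exceeds
$cn$ with probability at least $1/2$. \eop

\restate{Theorem~\ref{thm:dichotomy}}{Let $Q$ be a self-join-free conjunctive
view. The problem of deciding whether $(\I,\RS)$ has a relevant repair is in P
if $w(Q)\leq1$. If $w(Q)>1$, it is NP-complete under randomized reductions, and
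so it is not in BPP unless $\mathrm{NP}=\mathrm{RP}$.}

\pf (Membership) If $w(Q)\leq1$, then by Proposition~\ref{prop:upper} a
relevant repair exists if and only if $(*)$ holds. This condition can be tested
in polynomial time. For every width, the problem is in NP by
Proposition~\ref{prop:np}.

\smallskip\noindent
(Hardness) Let $w(Q)>1$. A self-join-free view is minimal, so
Theorem~\ref{thm:gap} gives a randomized reduction with one-sided error from
every language in NP. If the problem were in BPP, we would therefore have
$\mathrm{NP}\subseteq\mathrm{BPP}$. By the self-reducibility of SAT, this
implies $\mathrm{NP}=\mathrm{RP}$. \eop

\end{document}
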